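# A Fully Polynomial NML Approximation Algorithm for Tree-Structured Multinomial Bayesian Networks

Claude

*Autonomous unpublished manuscript*

Model class selection by the minimum description length (MDL) principle rests on the normalized maximum likelihood (NML) distribution, whose normalizing sum is difficult to evaluate. For tree-structured Bayesian networks, the known algorithms are polynomial in the sample size, but the degree of the polynomial grows with the number of values of the inner variables. We remove this dependence at the price of an arbitrarily small error. For every Bayesian forest whose inner variables have a common number of values, a randomized algorithm computes the NML within a factor $1\pm\varepsilon$ in time polynomial in the sample size, the number of variables, the numbers of values, and $1/\varepsilon$. We also prove that, above an absolute threshold on the sample size and the number of values, the regret of such a forest is a sum of naive Bayes regrets minus a sum of multinomial regrets, up to an absolute constant per edge.

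## 1. INTRODUCTION

Discrete data in bioinformatics often come from large alphabets. A position in a protein takes 20 values, a codon 64, and a DNA word of length six 4096. To choose a dependency structure for such data, the *minimum description length* (MDL) principle compares code lengths given by the *normalized maximum likelihood* (NML) distribution [1, 2]. Its normalizing term is a sum over all samples of size $n$, and the logarithm of this sum is called the *regret*.

The sum can be computed in linear time for one multinomial variable [3] and in quadratic time for naive Bayes models [4]. Kontkanen, Wettig, and Myllymäki [5] treated Bayesian forests in time $O(n^{K^2-1})$ per inner node, where $K$ is the number of values. Citing the hardness of counting contingency tables [6], they suggested that there may be no algorithm polynomial in all input quantities. Mononen and Myllymäki [7] lowered the exponent to a linear function of the numbers of values. Monte Carlo estimates [8] have been used without polynomial guarantees, and the factorized and quotient criteria [9, 10] replace NML by other scores. The asymptotic expansion of [1] keeps the model class fixed, while the large-alphabet expansions of [11] concern a single variable.

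In this paper, we give an approximation algorithm that is polynomial in all input quantities (Theorem 6). The inner variables must have a common number $K$ of values. There is no condition on the leaves, on the shape of the forest, or on the relation between $n$ and $K$. We also give a deterministic formula for the regret (Theorem 2). Its error is an absolute constant per inner edge, although each such edge carries about $K^2$ parameters.

The recent approximation schemes for contingency tables [12, 13] cover log-concave entry weights. They do not apply here, since the NML weights are log-convex and many tables are coupled through their margins. Our starting point is Good's heuristic that the two margins of a random table are nearly independent [14]. For unweighted tables, it is accurate for constant margins in a wide range [15] and fails badly for uneven ones [16]. We also use the Poisson representation of random mappings [17], sequential importance sampling [18], the weak triangle inequality for Rényi divergences [19], an expansion of the kind known for sparse tables [20], and product-form estimators [21].

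Section 2 recalls the NML distribution and its two tractable cases. Section 3 presents the formula and the algorithm, and Section 4 concludes. The longer proofs are in the appendix.

## 2. NML FOR MULTINOMIAL AND NAIVE BAYES MODELS

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

### 2.1. The NML distribution

For a model class $\mathcal M$ with maximized likelihood $\hat P$,

$$P_{\rm NML}(\mathbf x^n\mid\mathcal M)=\frac{\hat P(\mathbf x^n\mid\mathcal M)}{\mathcal C(\mathcal M,n)},\qquad \mathcal C(\mathcal M,n)=\sum_{\mathbf y^n}\hat P(\mathbf y^n\mid\mathcal M).\tag{1}$$

For the classes considered here, the numerator is found by counting frequencies. A relative error $\varepsilon$ in $\mathcal C$ therefore gives the *stochastic complexity* $-\log P_{\rm NML}$ with additive error $O(\varepsilon)$.

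### 2.2. The two model families

Let $\mathcal C_{\rm MN}(M,a)$ be the normalizing sum for $a$ observations of one variable with $M$ values. Put

$$w(a)=\frac{a^ae^{-a}}{a!},\qquad W_M(a)=w(a)\,\mathcal C_{\rm MN}(M,a).$$

The sequence $w$ is log-convex. For a vector or matrix argument, $w$ and $W_M$ denote the product over the entries. The generating function of [3, 5] takes the form

$$\sum_aW_M(a)z^a=\Big(\sum_aw(a)z^a\Big)^M=\exp\Big(M\sum_{j\ge1}\alpha_jz^j\Big).\tag{2}$$

Here $j!\,e^j\alpha_j$ is the number of connected mappings of a $j$-element set, so that $\alpha_j=P(\mathrm{Poisson}(j)<j)/j\asymp1/j$ [17].

For $M\ge2$, Lagrange inversion gives $e^aW_M(a)=[t^a]\,e^{at}(1-t)^{1-M}$, that is,

$$\mathcal C_{\rm MN}(M,a)=E(1+\Gamma/a)^a,\qquad\Gamma\sim\mathrm{Gamma}(M-1).\tag{3}$$

The function $a\log(1+g/a)$ is jointly concave, and marginals of log-concave functions are log-concave [22]. Hence $\mathcal C_{\rm MN}(M,a)$ is log-concave in $a$.

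A *frequency vector* is a nonnegative integer vector with sum $n$. We call its coordinates *bins*. For a naive Bayes model whose primary variables have $K_j$ values, the normalizing sum is [4]

$$\mathcal C_{\rm NB}=\sum_{\mathbf f}\frac{w(\mathbf f)}{w(n)}\prod_j\prod_k\mathcal C_{\rm MN}(K_j,f_k),\tag{4}$$

where $\mathbf f$ runs over the frequency vectors of the special variable. Each term factorizes over the bins. By convolution, we can therefore evaluate (4), and draw $\mathbf f$ with probability proportional to its term, in polynomial time.

## 3. NML FOR BAYESIAN FORESTS

### 3.1. The model family

A *Bayesian forest* $\mathcal G$ on variables $X_1,\dots,X_m$ with $K_1,\dots,K_m$ values is a Bayesian network in which every node has at most one parent. All conditional probabilities are free parameters. We call a node *inner* if it has at least two neighbors, and an edge *inner* if both its ends are inner. **Throughout, all inner nodes have the same number $K$ of values.**

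Let $T(\mathbf r,\mathbf c)=\sum_{\mathbf F}w(\mathbf F)$, summed over the nonnegative integer matrices with row sums $\mathbf r$ and column sums $\mathbf c$. Fix a data column of a parent, with frequencies $\mathbf r$. There are $\prod r_k!/\prod F_{kl}!$ columns of a child with joint frequencies $\mathbf F$, and each has maximized conditional likelihood $\prod(F_{kl}/r_k)^{F_{kl}}$. Together they contribute $w(\mathbf F)/w(\mathbf r)$. A root contributes $w(\mathbf f)/w(n)$. For a tree, we thus have

$$\mathcal C(\mathcal G,n)=\frac1{w(n)}\sum_{\mathbf f_1,\dots,\mathbf f_m}\ \prod_{\text{edges }ij}T(\mathbf f_i,\mathbf f_j)\prod_iw(\mathbf f_i)^{1-\deg i}.\tag{5}$$

For a forest, these sums multiply over the components.

### 3.2. The star formula

Let $\mathcal C_{\rm NB}(i)$ be the sum (4) with $X_i$ as the special variable and all its neighbors as the primary variables. Let $\pi_i$ be the distribution on $\mathbf f$ proportional to the terms of this sum. Define

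$$\mathcal C_*(\mathcal G,n)=\frac{\prod_i\mathcal C_{\rm NB}(i)}{\prod_{\text{edges }ij}\mathcal C_{\rm MN}(K_iK_j,n)}.\tag{6}$$

The algorithms of [3, 4] compute $\mathcal C_*$ in polynomial time, quadratic in $n$.

Next, draw a $K_i\times K_j$ table with total $n$, with probability proportional to $w(\mathbf F)$. The dependence between its margins is measured by

$$R(\mathbf r,\mathbf c)=\frac{P(\mathbf r,\mathbf c)}{P(\mathbf r)P(\mathbf c)}=\frac{T(\mathbf r,\mathbf c)\,W_{K_iK_j}(n)}{W_{K_j}(\mathbf r)\,W_{K_i}(\mathbf c)}.\tag{7}$$

**Lemma 1.** *With independent $\mathbf f_i\sim\pi_i$,*

$$\mathcal C(\mathcal G,n)=\mathcal C_*(\mathcal G,n)\,\Xi,\qquad\Xi=E\prod_{\text{inner edges }ij}R(\mathbf f_i,\mathbf f_j).\tag{8}$$

*Proof.* Substituting (7) in (5) gives (8) with the product over all edges. The powers of $w(n)$ cancel because a tree has one more node than it has edges. If $j$ has a single neighbor, then $\pi_j$ is the distribution of $\mathbf c$ in (7), so the factor of that edge averages to one. □

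**Theorem 2.** *There are absolute constants $C$ and $K_0$ such that, whenever $n,K\ge K_0$, every Bayesian forest with $m'$ inner edges satisfies*

$$\Big|\log\mathcal C(\mathcal G,n)-\sum_i\log\mathcal C_{\rm NB}(i)+\sum_{\text{edges }ij}\log\mathcal C_{\rm MN}(K_iK_j,n)\Big|\le Cm'.$$

*Proof.* See the appendix. □

The next two subsections state the estimates behind this theorem and the algorithm.

### 3.3. Inner edges

Let $\gamma_{M,N}$ be the distribution on integer partitions $\lambda$ of $N$ that gives probability

$$\frac1{W_M(N)}\prod_j\frac{(M\alpha_j)^{m_j}}{m_j!}$$

to the partition with $m_j$ parts of size $j$. Draw $\lambda$, and put each part into one of $M$ cells uniformly at random. By (2), the vector $\mathbf F$ of cell totals has probability $w(\mathbf F)/W_M(N)$. Moreover, if the cells are divided into groups and the group totals are given, the groups contain independent partitions. A group with $M'$ cells and total $N'$ has distribution $\gamma_{M',N'}$.

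In a $K\times K$ table, the row and the column of a part are independent. The two margins are therefore independent given $\lambda$, and

$$R(\mathbf r,\mathbf c)=E[L_{\mathbf r}L_{\mathbf c}],\qquad L_{\mathbf r}(\lambda)=\frac{P(\mathbf r\mid\lambda)}{P(\mathbf r)}=\frac{P(\lambda\mid\mathbf r)}{P(\lambda)},\qquad\lambda\sim\gamma_{K^2,n}.\tag{9}$$

Two cases can now be computed exactly. If $K$ is bounded, we list all tables in polynomial time. For any $K$, we can compute $\Xi$ in time $e^{O(\sqrt n)}$ times a polynomial. Indeed, there are $e^{O(\sqrt n)}$ partitions of integers up to $n$, frequency vectors matter only up to permutation, and $P(\lambda\mid\mathbf r)$ is the distribution of a union of independent partitions. In both cases, (8) is then summed bottom-up.

For the general case, we measure how far a frequency vector is from uniform. Put

$$\nu=\min(n,K),\quad\ell=\lceil\log^2\nu\rceil,\quad d=n/K,\quad q=\lfloor d\rfloor,\quad s=\sqrt{(1+q)(1+q/K)}.$$

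Let $\mathbf u$ be a frequency vector with all bins in $\{q,q+1\}$. Let $y(a)=\operatorname{dist}(a,\{q,q+1\})/s$. Let $v(a)$ be $-\log W_K(a)$ plus the affine function that makes $v(q)=v(q+1)=0$. For large $K$, the function $v$ is convex and nonnegative (Lemma 7). Define

$$Z(\mathbf r)=\Big(\frac1\nu\sum_k\min\{y(r_k),\ell\}^4\Big)^{1/2},\qquad V(\mathbf r)=\sum_{k:\,y(r_k)>\ell}v(r_k),$$

and let $\mathcal T_z=\{\mathbf r:V(\mathbf r)=0,\ Z(\mathbf r)\le z\}$.

**Proposition 3.** *There is an absolute constant $C_1$ such that the following hold for large $\nu$, with $H=\exp(C_1(1+Z^2)+0.9V)$.*

*(i) $R(\mathbf r,\mathbf c)\le H(\mathbf r)H(\mathbf c)$ for all $\mathbf r,\mathbf c$.*

*(ii) For every $z$ there is a constant $C_z$ such that, for $\nu$ large in terms of $z$ and all $\mathbf r\in\mathcal T_z$,*

$$|R(\mathbf r,\mathbf c)-R(\mathbf u,\mathbf c)|\le C_zZ(\mathbf r)H(\mathbf c)\ \text{ for all }\mathbf c,\qquad R(\mathbf r,\mathbf c)\ge1/C_z\ \text{ for }\mathbf c\in\mathcal T_z.$$

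*(iii) If $V(\mathbf r),V(\mathbf c)\le\sqrt n$, then a random variable $\hat R\ge0$ with $E\hat R=R(\mathbf r,\mathbf c)$ and $E\hat R^2\le(H(\mathbf r)H(\mathbf c))^C$ can be generated in time polynomial in $n$ and $K$.*

*Proof.* See the appendix. □

### 3.4. Inner nodes

Let $D_i$ be the number of inner edges at node $i$. Such a node multiplies $D_i$ factors $R$, so their fluctuations could accumulate. However, $\pi_i$ also concentrates more tightly as $D_i$ grows.

**Proposition 4.** *There is an absolute constant $z_0\ge1$ with the following property. Let $D=D_i\ge1$, and call $\mathbf f$ typical if $V(\mathbf f)=0$ and $DZ(\mathbf f)\le z_0$. For each fixed $A\ge0$,*

$$E_{\pi_i}\big[\exp\{D(AZ+AZ^2+0.95V)\};\ \mathbf f\text{ is not typical}\big]\to0$$

*as $\nu\to\infty$, uniformly over all forests, nodes, $n$, and $K$.*

*Proof.* See the appendix. □

For any set $\mathcal F$ of inner edges, let $\Xi(\mathcal F)$ be the expectation in (8) with the product restricted to $\mathcal F$. The $\pi_i$ and $D_i$ remain those of $\mathcal G$. The *message* along an edge of $\mathcal F$ from $j$ to $i$ is

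$$\rho_{ji}(\mathbf r)=E_{\mathbf c\sim\pi_j}\Big[R(\mathbf r,\mathbf c)\prod_{kj\in\mathcal F,\,k\ne i}\rho_{kj}(\mathbf c)\Big].$$

The *normalized message* is $\rho_{ji}(\mathbf r)/\rho_{ji}(\mathbf u)$.

**Lemma 5.** *There is an absolute constant $A\ge C_1$ such that the following hold for large $\nu$ and all $\mathcal F$, with $h=AZ+AZ^2+0.91V$.*

*(i) Every normalized message is at most $e^h$ everywhere and at least $e^{-AZ}$ on $\mathcal T_{z_0}$.*

*(ii) If $D_i\ge1$ and $\Phi$ is a product of at most $D_i$ normalized messages, then $E_{\pi_i}\Phi\gtrsim1$ and $E_{\pi_i}[\Phi e^{0.01D_ih}]\lesssim1$.*

*(iii) Deleting an edge from $\mathcal F$ changes $\Xi(\mathcal F)$ by at most a constant factor.*

*Proof.* See the appendix. □

### 3.5. The algorithm

We replace the set of all frequency vectors at a node by a random sample, and sweep through the forest once. The constants $C_2$ and $C_3$ are fixed in the proof.

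> 1. Compute $\mathcal C_*$ from (6). Set $\tau=C_2\log(2m/\varepsilon)$ and $J=\lceil(2m/\varepsilon)^{C_3}\rceil$.
> 2. If $K<K_0$ or $n\le4\tau^2$, compute $\Xi$ exactly as in Section 3.3, output $\mathcal C_*\Xi$, and stop.
> 3. For each node with $D_i\ge1$, draw $\mathbf f_i^1,\dots,\mathbf f_i^J$ independently from $\pi_i$. Set $a_i^t=1$ if $D_ih(\mathbf f_i^t)\le\tau$, and $a_i^t=0$ otherwise.
> 4. For each inner edge $ij$ and all $t,t'$ with $a_i^t=a_j^{t'}=1$, generate an independent estimate $\hat R_{ij}^{tt'}$ of $R(\mathbf f_i^t,\mathbf f_j^{t'})$. Set the other $\hat R_{ij}^{tt'}$ to zero.
> 5. Root the trees formed by the inner edges. In bottom-up order, compute $Q_i^t=a_i^t\prod_{j\in\mathrm{ch}(i)}\big(J^{-1}\sum_{t'}\hat R_{ij}^{tt'}Q_j^{t'}\big)$.
> 6. Output $\mathcal C_*\hat\Xi$, where $\hat\Xi=\prod_{\text{roots }i}\big(J^{-1}\sum_tQ_i^t\big)$.

Algorithm 1: The approximation algorithm for $\mathcal C(\mathcal G,n)$.

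**Theorem 6.** *Let $\mathcal G$ be a Bayesian forest whose inner nodes have a common number of values, let $n\ge1$, and let $0<\varepsilon<1$. With probability at least $3/4$, the output of Algorithm 1 lies between $(1-\varepsilon)\mathcal C(\mathcal G,n)$ and $(1+\varepsilon)\mathcal C(\mathcal G,n)$. The running time is bounded by a fixed polynomial in $n$, $m$, $\max_iK_i$, and $1/\varepsilon$.*

*Proof.* See the appendix. □

Taking the median of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$.

## 4. CONCLUSION

For Bayesian forests with a common inner alphabet, the NML can be computed to any prescribed accuracy in time polynomial in all input quantities. Once $n$ and $K$ exceed an absolute constant, the multinomial and naive Bayes algorithms alone determine the regret up to a constant per edge.

The results have limitations. They say nothing about exact computation in polynomial time, and they do not cover inner variables with different numbers of values. The constants produced by the proofs, including the degree of the polynomial, are far too large to serve as practical guarantees. Natural next steps are to measure the actual error of (6), to treat unequal inner alphabets, and to remove the randomness.

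## APPENDIX

## PROOFS OF THEOREMS

Unless stated otherwise, $\nu$ is large and $o(1)$ refers to $\nu\to\infty$, uniformly in the other parameters. We write $\varphi''(a)=\varphi(a+1)-2\varphi(a)+\varphi(a-1)$ and $\|Y\|_\beta=(E|Y|^\beta)^{1/\beta}$. Auxiliary letters are reused from one part to the next.

### A.1. Local estimates

Given $M$ and $N>0$, choose $x\in(0,1)$ with $M\sum_jj\alpha_jx^j=N$. Let $\lambda^*$ be a random partition whose numbers of parts of size $j$ are independent Poisson variables with means $M\alpha_jx^j$. Its total has distribution $p_M(a)\propto W_M(a)x^a$, with mean $N$ and a variance that we denote by $\omega^2$. Conditioned on the total $N$, it has distribution $\gamma_{M,N}$.

Put $\sigma=1/(1-x)$ and $\kappa=Mx$. Since $\alpha_j\asymp1/j$, we have

$$\sigma\asymp1+N/M,\qquad\kappa\asymp\min(M,N),\qquad\omega^2\asymp\kappa\sigma^2\asymp N(1+N/M),$$

and, for $|t|\le\pi$,

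$$M\sum_j\alpha_jx^j(1-\cos jt)\gtrsim M\log\frac{|1-xe^{it}|}{1-x}\gtrsim\kappa\log(1+\sigma^2t^2).\tag{A.1}$$

**Lemma 7.** *If $\kappa$ is large, then $p_M(a)\lesssim1/\omega$ for all $a$, and $p_M(a)\asymp1/\omega$ for $|a-N|\le\omega$. If $M$ is large, then for all $a\ge1$,*

$$-(\log W_M)''(a)\asymp\frac1{a(1+a/M)}.\tag{A.2}$$

*Proof.* We have $M\sum j^3\alpha_jx^j\lesssim\omega^3/\sqrt\kappa$. Hence the characteristic function of the standardized total tends to $e^{-t^2/2}$ as $\kappa\to\infty$. By (A.1), it is $O((1+t^2)^{-2})$ on $|t|\le\pi\omega$. Fourier inversion and dominated convergence give the local limit theorem for $p_M$ and its first two differences. This proves the first claim.

With $N=a$, it also gives $p_M''(a)\sim-p_M(a)/\omega^2$ and $p_M(a+1)-p_M(a-1)=o(p_M(a)/\omega)$. This proves (A.2) for large $a$. For bounded $a$, use $W_M(a)\sim(M/e)^a/a!$ as $M\to\infty$. □

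We record two consequences. First, $\lambda^*$ is the union of two independent halves with parameter $M/2$. By Lemma 7, conditioning on the total $N$ multiplies the probability of any event concerning one half by at most a constant. We call this the *halving argument*. Together with (A.1), it gives, for $\lambda=(\lambda_b)\sim\gamma_{M,N}$, large $\kappa$, $\vartheta>0$, and $\beta\ge1$,

$$\Big\|\exp\Big(-\vartheta\sum_b(1-\cos t\lambda_b)\Big)\Big\|_\beta\lesssim(1+\sigma^2t^2)^{-c\kappa\min(\vartheta,1/\beta)}.\tag{A.3}$$

Second, (A.2) gives $v''\gtrsim s^{-2}$ on $[1,q]$, and $v''(q+1+i)\gtrsim s^{-2}(1+i/s)^{-1}$ for $0\le i\le\ell s$. Summing twice, we obtain

$$v(a)\gtrsim y(a)\log(1+\min\{y(a),\ell\}).\tag{A.4}$$

### A.2. Proof of Proposition 3 (the case $n>K^{1.01}$)

Here $\nu=K$ and $s\lesssim qK^{-0.005}$. By (A.2), we have $v\asymp y^2$ when $y\le\ell^4$, and $v\gtrsim\ell^4y$ otherwise. We call a quantity *negligible* if it is $O(\exp(-K^c))$.

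**A single split.** Let $\lambda\sim\gamma_{M,N}$, where $M\le K^2$. Mark each part independently with probability $\theta$, where $\theta M,(1-\theta)M\ge K$. Let $X$ be the total of the marked parts, and put $L_a=P(X=a\mid\lambda)/P(X=a)$. With $f(\zeta)=1-\theta+\theta e^\zeta$ and any real $\eta$,

$$P(X=a\mid\lambda)=\frac1{2\pi}\int_{-\pi}^\pi e^{-a\zeta}\prod_bf(\lambda_b\zeta)\,dt,\qquad\zeta=\eta+it.\tag{A.5}$$

We have $|f(it)|\le\exp(-\theta(1-\theta)(1-\cos t))$. Taking $\eta=0$ and using (A.3) gives

$$\|P(X=a\mid\lambda)\|_{2\ell^2}\lesssim(1+N/M)^{-1}\tag{A.6}$$

for $N>M$. For $N\le M$ this bound is trivial.

**Lemma 8.** *Suppose that $N\ge K^{0.01}$, $1/4\le\theta\le3/4$, and $\xi:=|a-\theta N|/\omega\le\ell^5$. Then $P(L_a<1/2)$ is negligible, and for $1\le\beta\le\ell^2$,*

$$\max\big\{EL_a^\beta,\ E[L_a^{-\beta};L_a\ge1/2]\big\}\le1+C\beta^2(1+\xi^4)/M.\tag{A.7}$$

*If $\theta=1/2$ and $a'=\lfloor N/2\rfloor$, then $\|L_a-L_{a'}\|_2\lesssim\xi^2/\sqrt M$.*

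*Proof.* We show that $L_a=1+\Delta_1+\Delta_2$, where

$$|\Delta_1|\le K^{-c},\qquad\|\Delta_1\|_2\lesssim(1+\xi^2)/\sqrt M,\qquad\|\Delta_2\|_{\ell^2}\text{ is negligible}.\tag{A.8}$$

Since $EL_a=1$, the mean of $\Delta_1$ is then negligible, and the first two claims follow by Markov's inequality and Taylor's formula. It suffices to obtain such a decomposition of $P(X=a\mid\lambda)/p_0$ for some nonrandom $p_0$, because division by the mean preserves (A.8).

Let $\mathcal E$ be the event that all parts are at most $\sigma\kappa^{0.1}$ and that $\sum_b\lambda_b(\lambda_b-1)$ is within $\kappa^{-1/4}\omega^2$ of $\omega^2-N$. For $\lambda^*$, this sum has mean $\omega^2-N$ and variance $O(\omega^4/\kappa)$. Larger parts have negligible probability, and the remaining terms are $O(\omega^2\kappa^{-0.8})$. By Bernstein's inequality and the halving argument, $P(\mathcal E^c)$ is negligible.

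Put $\theta'=\theta(1-\theta)$, and take $\eta=(a-\theta N)/(\theta'\omega^2)$ in (A.5). Consider first the central range $|t|\le\kappa^{0.05}/\omega$. For $j\le\sigma\kappa^{0.1}$, let

$$g_j=\log f(j\zeta)-j\log f(\zeta)=\theta'j(j-1)\zeta^2/2+O(j^3|\zeta|^3),$$

and let $g_j=0$ for larger $j$. Put $G=\sum_bg_{\lambda_b}$, and let $\bar G$ be the mean of the same sum for $\lambda^*$. As $g_1=0$, the halving argument gives

$$E|G-\bar G|^2\lesssim M\sum_{j\ge2}\alpha_jx^jj^4|\zeta|^4\lesssim|\omega\zeta|^4/M.$$

On $\mathcal E$, both $G$ and $\bar G$ equal $\theta'(\omega^2-N)\zeta^2/2+O(\kappa^{-0.15})$. The integrand is then $e^{G-\bar G}$ times the nonrandom function

$$e^{-a\zeta}f(\zeta)^Ne^{\bar G}=(1+o(1))\exp\Big(-\frac{\xi^2}{2\theta'}-\frac{\theta'\omega^2t^2}2\Big).$$

Let $p_0\asymp\omega^{-1}e^{-\xi^2/(2\theta')}$ be the integral of this function over the central range, divided by $2\pi$. On $\mathcal E$, write the central part of (A.5) as $p_0(1+\Delta_1)$, and set $\Delta_1=0$ elsewhere. By Minkowski's inequality, $\Delta_1$ satisfies (A.8).

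On $\mathcal E$, all $|\eta|\lambda_b$ are $o(1)$. For every $t$, the integrand is therefore at most $C\omega p_0\exp(-c\sum_b(1-\cos t\lambda_b))$ in modulus. By (A.3), the noncentral part of (A.5), divided by $p_0$, has negligible norm of order $\ell^2$. The contribution of $\mathcal E^c$ is negligible by Hölder's inequality, since the bound (A.6) is at most $p_0\exp(C\ell^{10})$. This proves (A.8).

For $\xi\ge1$, the last claim follows from (A.8). For $\xi<1$, take $\eta=0$. The difference $Y=P(X=a\mid\lambda)-P(X=a'\mid\lambda)$ equals

$$\frac1{2\pi}\int_{-\pi}^\pi\big[\cos((a-\tfrac N2)t)-\cos((a'-\tfrac N2)t)\big]\prod_b\cos\frac{\lambda_bt}2\,dt.$$

The bracket is at most $\xi^2\omega^2t^2$ in modulus. Repeating the preceding estimates with this factor gives $|EY|\lesssim\xi^2/\omega$ and $\|Y-EY\|_2\lesssim\xi^2/(\omega\sqrt M)$. The claim follows from $P(X=a)\asymp1/\omega$ and

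$$L_a-L_{a'}=\frac{Y-EY-(L_{a'}-1)EY}{P(X=a)}.\qquad\square$$

**Splitting trees.** Given $\mathbf r$, take a binary tree that recursively splits the $K$ bins into groups. Its leaves, called *units*, are single bins or pairs of bins. A group $I$ has $M=|I|K$ cells and total $N=\sum_{k\in I}r_k$.

Start with $\lambda\sim\gamma_{K^2,n}$ at the root. At a group $I$ with children $I_1,I_2$, take $\theta=|I_1|/|I|$ and let $a$ be the total of $I_1$. Record the factor $L_I=L_a$, mark the parts conditionally on $X=a$, and pass the marked parts to $I_1$ and the others to $I_2$. Let $\hat L$ be the product of the factors, stopping if one is zero.

Then $E[\hat L\mid\lambda]$ is the density of $\lambda$ given the totals of the units, relative to $\gamma_{K^2,n}$. When the units are single bins, this density is $L_{\mathbf r}$, and we write $\hat L_{\mathbf r}$. All steps take polynomial time by dynamic programming.

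If exponents $\beta_I$ satisfy $\sum1/\beta_I<1/8$ along every path from the root, then

$$\|\hat L\|_8\le\prod_I\|L_I\|_{\beta_I},\tag{A.9}$$

where each norm on the right is taken under its own $\gamma_{M,N}$. To see this, write $\hat L=L\hat L_1\hat L_2$ at a split, and let $1/p=1/\beta+1/p'$. Hölder's inequality gives

$$\|\hat L\|_p\le\big(EL^{\beta(1-1/p')}\big)^{1/\beta}\big(E[L(\hat L_1\hat L_2)^{p'}]\big)^{1/p'}\le\|L\|_\beta\|\hat L_1\|_{p'}\|\hat L_2\|_{p'}.$$

Here we used that weighting by $L$ makes the two child partitions independent, each with its own distribution $\gamma$. Induction proves (A.9).

A *balanced tree* is built as follows. Within a group, give each unit the deviation of its total from its proportional share. Order the units so that no partial sum of the deviations exceeds the largest single deviation in modulus. This is achieved by always choosing the sign opposite to the current sum. Cut this order as near the middle as possible.

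Then $1/4\le\theta\le3/4$. If all bins have $y\le\ell^4$, then also $\xi_I\lesssim1+\max_{k\in I}y(r_k)$. Give $I$ the *level* $i=\lceil\log_{4/3}|I|\rceil$ and the exponent $\beta_I=32i^2\le\ell^2$. Levels decrease strictly along every path, so $\sum1/\beta_I<1/16$ on each path, and

$$\sum_I\frac{\beta_I(1+\xi_I^4)}{|I|K}\lesssim\frac1K\sum_k(1+y(r_k)^4)\sum_{I\ni k}\frac{\beta_I}{|I|}\lesssim\frac1K\sum_k(1+y(r_k)^4).\tag{A.10}$$

By (A.7), this bounds $\sum_I\log\|L_I\|_{\beta_I}$ up to a constant factor.

**Parts (i) and (iii).** If $V=V(\mathbf r)\ge K\ell^3$, let $S$ be the set of all bins. Otherwise let $S=\{k:y(r_k)>\ell^4\}$, in which case $\sum_Sy(r_k)\lesssim K/\ell$. In both cases, for any fixed $C$,

$$\sum_{k\in S}\big(v(r_k)+Cy(r_k)+C\log K\big)\le(1+o(1))V.\tag{A.11}$$

First split $S$ from its complement, with exponent 32, if both are nonempty. Split $S$ by repeated halving, with exponents determined by the levels. We call all these splits *coarse*. On the complement, use a balanced tree. By (A.10), it contributes at most $\exp(C(1+Z^2)+o(V))$ to (A.9).

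Suppose that $S$ is nonempty. Each coarse split can be assigned its own bin $k\in S$ in the group being split. By (A.6), the numerator of its factor has norm at most

$$\frac{CK}{1+r_k/K}\lesssim\frac{K^2}s\,e^{Cv(r_k)/K}.$$

The last step uses $s\le\sqrt K(1+q/K)$ and $v(a)\gtrsim K\log(q/(2\max\{a,K\}))$, which follows from (A.2).

Let the complement have $K'$ bins and total $n'$, and use the value of $x$ that belongs to $(M,N)=(K^2,n)$. The denominators of the coarse factors multiply to

$$\frac{p_{K'K}(n')}{p_{K^2}(n)}\prod_{k\in S}p_K(r_k).$$

By Lemma 7 and concavity, $\log p_K$ has slope $O(1/s)$ at $q$. Hence $p_K(a)\gtrsim s^{-1}e^{-v(a)-Cy(a)}$. There are two cases for the remaining fraction.

- If $K'=0$, there are $|S|-1$ coarse splits, and the fraction is at least $cs$.
- If $K'>0$, there are $|S|$ coarse splits, and $|n'-K'd|\le2s\sum_Sy(r_k)=o(Ks)$. In this range, $\log p_{K'K}$ has slope $O(1/s)$ by Lemma 7. The fraction is therefore at least $c\exp(-C\sum_Sy(r_k))$.

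In both cases the powers of $s$ cancel. By (A.11), the coarse splits contribute at most $e^{(1+o(1))V}$.

Thus $\|\hat L_{\mathbf r}\|_8\le\exp(C(1+Z^2)+1.01V)$. Since $\|\hat L_{\mathbf r}\|_1=1$, interpolation gives

$$\|L_{\mathbf r}\|_4\le\|\hat L_{\mathbf r}\|_4\le\|\hat L_{\mathbf r}\|_8^{6/7}\le H(\mathbf r).\tag{A.12}$$

Take $\hat R=\hat L_{\mathbf r}\hat L_{\mathbf c}$, with a common $\lambda$ and independent markings. Now (9) and the Cauchy–Schwarz inequality prove (i) and (iii).

**Part (ii), first inequality.** Let $\mathbf r\in\mathcal T_z$. Pair the $k$th largest bin with the $k$th smallest, leaving the median alone if $K$ is odd. Obtain $\mathbf r'$ by dividing the total of each pair as evenly as possible. By convexity, $\mathbf r'\in\mathcal T_z$. We claim that

$$Z(\mathbf r')\le(1-c)Z(\mathbf r).\tag{A.13}$$

Put $\varphi(a)=\operatorname{dist}(a,\{q,q+1\})^4$. Call a pair *active* if its gap $\delta$ is at least 2, and let $\Gamma=\sum\delta^4$ over the active pairs. Since $\varphi''(a)\gtrsim1+(a-q)^2$, the averaging lowers $\sum\varphi(r_k)$ by at least $c\Gamma$. It remains to show that $\sum\varphi(r_k)\lesssim\Gamma$.

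Let $t$ be a median of the bins, at distance $\Delta$ from $\{q,q+1\}$. Active bins lie within their gap of $t$. The other bins lie within 1 of $t$ and take at most two consecutive values. Recall that the mean of the bins is in $[q,q+1]$.

- If $\Delta\ge2$, then $K(\Delta-1)\le2\sum\delta$, summed over the active pairs. Hölder's inequality gives $K\Delta^4\lesssim\Gamma$, which suffices.
- If $\Delta\le1$, the active bins contribute $O(\Gamma)$, and each other bin contributes $O(1)$. If some inactive bin exceeds $q+1$, then all inactive bins are at least $q+1$. Their excess must be offset by active bins, so at most $C\sum\delta\le C\Gamma$ of them exceed $q+1$. Bins below $q$ are handled symmetrically.

This proves (A.13).

Now give each pair, and the unpaired bin, an independent partition with its distribution $\gamma$. Let $L_*$ be the density of their union. By (A.9) and (A.10) with the pairs as units, $\|L_*\|_2\le C_z$. On this product space, conditioning on $\mathbf r$ or $\mathbf r'$ has density $F=\prod L_a$ or $F'=\prod L_{a'}$, with one factor for each pair.

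Put $B=\sum\max\{\|L_a-1\|_2^2,\|L_{a'}-1\|_2^2\}$. By Lemma 8, $B\lesssim1+z^2$. Interpolate linearly between the factors of $F$ and $F'$, and differentiate. Since the factors are independent with mean one, this gives

$$\|F-F'\|_2^2\le(1+B)e^B\sum\|L_a-L_{a'}\|_2^2\le C_zZ(\mathbf r)^2.$$

In the last step, inactive pairs contribute zero, and an active pair $k,l$ has $\xi\lesssim y(r_k)+y(r_l)$. By (A.12),

$$|R(\mathbf r,\mathbf c)-R(\mathbf r',\mathbf c)|\le\|F-F'\|_2\,\big(E[L_*L_{\mathbf c}^2]\big)^{1/2}\le C_zZ(\mathbf r)H(\mathbf c).$$

Repeat the averaging. By (A.13), it ends at a permutation of $\mathbf u$, and the bounds sum as a geometric series.

**Part (ii), second inequality.** Use a balanced tree on single bins. Let $\mu_i$ be the distribution of $\lambda$ given the totals of the groups present after all splits of level above $i$. Thus $\mu_0$ has density $L_{\mathbf r}$, and $\mu_i=\gamma_{K^2,n}$ at the top level.

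Passing from $\mu_i$ to $\mu_{i-1}$ weights the independent partitions of the groups by $\prod L_I$, taken over level $i$. For any event $\mathcal A$, Hölder's inequality with $\beta=32i^2$ gives, up to a negligible additive term,

$$\mu_i(\mathcal A)\le\mu_{i-1}(\mathcal A)^{1-1/\beta}\prod_I\big(E[L_I^{1-\beta};L_I\ge1/2]\big)^{1/\beta}.$$

Iterating and using (A.7) and (A.10), we get $\gamma_{K^2,n}(\mathcal A)\le C_z\mu_0(\mathcal A)^{7/8}+o(1)$.

The event $\{L_{\mathbf r}<\delta\}$ has $\mu_0$-probability at most $\delta$. For a small $\delta$ depending only on $z$, it therefore has $\gamma_{K^2,n}$-probability at most $1/3$. The same holds for $\mathbf c\in\mathcal T_z$, and (9) gives $R(\mathbf r,\mathbf c)\ge\delta^2/3$. □

### A.3. Proof of Proposition 3 (the case $n\le K^{1.01}$)

Here $d\le n^{0.01}$ and $\nu s^2\asymp n$. Put $b=n^{0.1}$. Throw $n$ points independently and uniformly into the $K\times K$ table, and let $\Psi=\prod F_{kl}^{F_{kl}}\ge1$. Then

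$$R(\mathbf r,\mathbf c)=\frac{E[\Psi\mid\mathbf r,\mathbf c]\;E\Psi}{E[\Psi\mid\mathbf r]\;E[\Psi\mid\mathbf c]}.\tag{A.14}$$

The number $\Psi$ counts the mappings of the points that preserve every cell. We expand it over the components with at least two points. Write $(a)_j$ for the falling factorial, and put

$$X_j(\mathbf r)=\sum_k(r_k)_j,\qquad\mu_j=e^j\alpha_jX_j(\mathbf r)X_j(\mathbf c)/n^j\qquad(j\ge2).$$

Note that $e^2\alpha_2=3/2$. Draw independent Poisson variables $m_j$ with means $\mu_j$, and let $t=\sum jm_j$. For each $j$, independently choose $m_j$ uniform ordered $j$-tuples of distinct points lying in a common bin of $\mathbf r$. Do the same, independently, for $\mathbf c$. Let $Y=n^t/(n)_t$ if the tuples are disjoint within each of the two lists, and let $Y=0$ otherwise. Given the margins, rows and columns are matched by a uniform permutation of the points, so

$$E[\Psi\mid\mathbf r,\mathbf c]=e^{\sum\mu_j}EY.\tag{A.15}$$

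The same formula gives $E[\Psi\mid\mathbf r]$ with $\mu_j=e^j\alpha_jX_j(\mathbf r)K^{1-j}$, and $E\Psi$ with $\mu_j=e^j\alpha_j(n)_jK^{2-2j}$. In these two cases, $Y$ is the indicator that a single list is disjoint.

**Small bins.** Suppose that all bins of $\mathbf r$ and $\mathbf c$ are at most $b$. In all three formulas, $\mu_j\le e^jb^2(b^2/n)^{j-2}$. Thus $\sum_{j\ge3}\mu_j=O(b^4/n)$. Two random pairs chosen for $\mathbf r$ meet with probability at most $4b/X_2(\mathbf r)$, and two unrestricted pairs meet with probability at most $4/n$. The expected number of intersecting pairs is therefore $O(b^4/n)$.

In the other direction, $Y\le\min(e^{t^2/n},e^t)$ and $Ee^{3t}\le e^{Cb^2}$. Splitting at $t=C'b^2$ for a large constant $C'$ shows that $EY$ and $EY^2$ are both $1+O(b^4/n)$. Hence

$$\log R(\mathbf r,\mathbf c)=\tfrac32\psi(\mathbf r)\psi(\mathbf c)+O(n^{-0.6}),\qquad\psi(\mathbf r)=X_2(\mathbf r)/n-d.\tag{A.16}$$

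We have $|\psi(\mathbf u)|\le1$ and

$$0\le\psi(\mathbf r)-\psi(\mathbf u)=\frac1n\sum_k(r_k-q)(r_k-q-1)\lesssim\frac1\nu\sum_ky(r_k)^2.\tag{A.17}$$

At most $\nu$ bins have $y>0$, and $b^4=o(\nu)$. The Cauchy–Schwarz inequality therefore gives $\psi^2\le C(1+Z^2)+o(V)$.

**Large bins.** The quantity $S(a)=a!\,e^aW_K(a)/K^a$ is the mean of $\prod F_l^{F_l}$ for $a$ points thrown into $K$ cells. It is at least 1 and nondecreasing. By (3), $S(a)\le(1+2d)^a$ for $a\le n$. Consequently, for $b<a\le n$,

$$v(a)\ge\log a!-a\log(q+1)-a\log(1+2d)\ge0.79\,a\log a.\tag{A.18}$$

Suppose that $\mathbf r$ has a bin above $b$. Then $V\ge b$, so $\log E\Psi\lesssim1+d^2=o(V)$. Call a bin *huge* if it exceeds $\sqrt n/10$, and let $X^-$ be $X_2$ restricted to the other bins. We have

$$(X^-(\mathbf r)/n)^2\le C(1+Z^2)+o(V).\tag{A.19}$$

Indeed, the bins up to $b$ contribute $O(d+\nu^{-1}\sum y^2)$ to $X^-/n$. The remaining non-huge bins satisfy $(\sum r_k^2/n)^2\le\sum r_k=o(V)$.

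When the tuples are confined to non-huge bins, $\mu_j\le e^j100^{2-j}X^-(\mathbf r)X^-(\mathbf c)/n^2$. Since $Y\le e^t$ and $e^3<100$,

$$E\big(e^{\sum\mu_j}Y\big)^2\le\exp\big(CX^-(\mathbf r)X^-(\mathbf c)/n^2\big).\tag{A.20}$$

To bound $E[\Psi\mid\mathbf r,\mathbf r]$, divide the cells into three classes.

- Cells in rows above $b$ contribute at most $\prod_{r_k>b}r_k^{r_k}$.
- The other cells of a huge column $l$ contribute at most $b^{r_l}\le r_l^{0.21r_l}$.
- The expected contribution of the remaining cells is bounded by (A.19) and (A.20).

By (A.18) and $1.21/0.79<1.6$, we obtain $R(\mathbf r,\mathbf r)\le\exp(C(1+Z^2)+1.6V)$. By (A.16), this also holds when no bin exceeds $b$. Since (9) gives $R(\mathbf r,\mathbf c)^2\le R(\mathbf r,\mathbf r)R(\mathbf c,\mathbf c)$, part (i) holds, even with $0.8$ in place of $0.9$.

For (ii), all bins of $\mathbf r\in\mathcal T_z$ are at most $b$, so the lower bound follows from (A.16). For the first inequality, we may assume that $\mathbf r$ is not a permutation of $\mathbf u$. Then $Z(\mathbf r)\ge\nu^{-1/2}s^{-2}\gtrsim n^{-0.51}$. If $\mathbf c$ has a bin above $b$, both $R(\mathbf r,\mathbf c)$ and $R(\mathbf u,\mathbf c)$ are at most $C_ze^{-0.1b}H(\mathbf c)$, which suffices. Otherwise, (A.16) and (A.17) bound their difference by

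$$Z(\mathbf r)\,e^{C_z(1+|\psi(\mathbf c)|)}\le C_z'Z(\mathbf r)\,e^{\psi(\mathbf c)^2}\le C_z'Z(\mathbf r)H(\mathbf c).$$

For (iii), replace $E[\Psi\mid\mathbf r,\mathbf c]$ in (A.14) by $e^{\sum\mu_j}Y$. The other three factors are computed exactly from $\mathcal C_{\rm MN}$. If all bins are at most $b$, then $E\hat R^2\lesssim R^2$. Otherwise, the condition $V\le\sqrt n$ excludes huge bins, and (A.19) and (A.20) give the required bound. Here $d^2=o(V(\mathbf r)+V(\mathbf c))$. To work with rational numbers, condition each $m_j$ on $m_j\le n$ and replace $e^{\mu_j}$ by the corresponding partial sum. This preserves the mean and does not increase the second moment. □

### A.4. Proof of Proposition 4 (concentration at a node)

By Section 2.2, $\pi_i(\mathbf f)\propto\exp(-\sum_kU(f_k))$, where $U(q)=U(q+1)=0$ and $U-Dv$ is convex. Choose $\beta$ so that the distribution $p(a)\propto e^{\beta a-U(a)}$ on $\{0,\dots,n\}$ has mean $d$. Then $\pi_i$ is the distribution of $K$ independent copies of $X\sim p$, conditioned on the sum $n$. Put $t^2=1+\operatorname{Var}X$ and $\varrho=\nu/K$.

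We use the following facts about a log-concave distribution on the integers, with mean $\mu$ and variance $t^2-1$.

- Its largest probability is of order $1/t$ [23].
- By concavity, its probabilities are therefore $O(t^{-1}e^{-c|a-\mu|/t})$.
- If $\mu$ is an integer, its probability is of order $1/t$. Indeed, suppose that the logarithm rises with average slope $\vartheta$ over the distance $g$ from $\mu$ to the mode. Equating the first moments on the two sides of $\mu$ gives $g^2/2\le\vartheta^{-2}$.

These facts apply to $p$ and its convolution powers. Since $p(1)\le d$ and $p(0)\ge1-d$, they give

$$p(a)\lesssim\varrho t^{-1}e^{-c|a-d|/t}\quad(a\ne q),\qquad p^{*K}(n)\gtrsim\frac1{t\sqrt\nu}.\tag{A.21}$$

**One bin.** We claim that for $a\notin\{q,q+1\}$,

$$p(a)\lesssim\varrho t^{-1}\exp\big(-c|a-d|/t-c_aDv(a)\big),\tag{A.22}$$

where $c_a=0.98$ if $y(a)>\ell$, and $c_a$ is a positive absolute constant otherwise. We treat $a>q+1$. The other side is symmetric, using $d\ge q$.

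If $\beta>0$, then $d\le q+1$ gives

$$E(X-q-1)_+\le E(q+1-X)_+\le p(q+1)\,e^{-\beta}(1-e^{-\beta})^{-2}.$$

We also have $t\lesssim1+E|X-q-1|$. For $\beta\le1$, it follows that $\beta\lesssim1/t$. For $\beta>1$, it follows that $t\lesssim1$ and $p(q+2)\lesssim p(q+1)e^{-\beta}$. In every case, $\beta\le U(q+2)/2+C/t$. Convexity now gives

$$p(a)\le p(q+1)\exp\big(C(a-d)/t-Dv(a)/2\big).$$

A weighted geometric mean with (A.21) proves (A.22) with a small constant $c_a$. Summing this over $a$ and using (A.4) shows that $t\lesssim s$.

Thus $p$ is nonincreasing beyond some $a_0=q+O(s)$, where $v$ has slope $O(1/s)$. For $y(a)>\ell$, the inequality $U''\ge Dv''$ and (A.4) give

$$p(a)\le p(a_0)e^{-D(v(a)-Cy(a))}\le p(a_0)e^{-0.99Dv(a)}.$$

Another weighted geometric mean with (A.21) completes the proof of (A.22).

**All bins.** Put $\chi(a)=D\min\{y(a),\ell\}^2$. By (A.4), both $\chi\lesssim\ell Dv$ and $\chi\lesssim Dv+(Dv)^2$ hold. In particular, $E\chi(X)^2\lesssim\varrho$. Call $a$ *exceptional* if $y(a)>\ell$ or $\chi(a)>\nu^{1/8}$. In either case, $Dv(a)\gtrsim\ell$.

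Let $Y=\nu^{-1}\sum\chi(f_k)^2$, summed over the nonexceptional bins. Either half of the bins has bounded density relative to independent copies of $X$, by the facts above. Each term of $\sqrt\nu\,Y$ is at most $\nu^{-1/4}$. The Cauchy–Schwarz inequality therefore gives

$$E_{\pi_i}e^{\sqrt\nu\,Y}\le Ce^{C\sqrt\nu}.$$

Hence $P(Y>z_0^2)\to0$ for an absolute $z_0$. By Jensen's inequality, every fixed exponential moment of $Y$ stays bounded.

The exponent in the proposition is at most

$$A(1+2Y)+\sum_{k:\,f_k\text{ exceptional}}c'_{f_k}Dv(f_k),\qquad c'_a=0.95\cdot1[y(a)>\ell]+o(1).$$

Let $g(a)=\exp(1.01c'_aDv(a))$ for exceptional $a$, and let $g(a)=0$ otherwise. By (A.22), $\sum pg\le\eta$ and $\max pg\le\eta/t$, where $\eta=C\varrho e^{-c\ell}$. Expanding the product and using (A.21), we get

$$E_{\pi_i}\Big[\prod_k(1+g(f_k))-1\Big]\le\frac{(1+\eta)^K-1}{t\,p^{*K}(n)}\lesssim\nu^{3/2}e^{-c\ell}\to0.$$

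By Hölder's inequality with exponents $101$ and $1.01$, the vectors with an exceptional bin contribute $o(1)$. Any other atypical vector has $Y=(DZ)^2>z_0^2$. These contribute $o(1)$ by the Cauchy–Schwarz inequality. □

### A.5. Proofs of Lemma 5 and Theorem 2 (star formula)

We prove (i) by induction on the size of the branch that sends the message $\rho_{ji}$. Let $\Phi$ be the product of the other normalized messages entering $j$. There are at most $D_j-1$ of them. Let $\pi'\propto\Phi\pi_j$, and put $H_0=\exp(C_1(1+z_0^2))$.

On typical vectors, $\Phi\ge e^{-Az_0}$ and $H\le H_0$. Everywhere, $\Phi H\le e^{C_1}e^{D_jh}$. By Proposition 4, once $\nu$ is large in terms of $A$,

$$\pi'(\mathcal T_{z_0})\ge1/2,\qquad E_{\pi'}H\le2H_0.\tag{A.23}$$

The message is proportional to $\rho(\mathbf r)=E_{\pi'}R(\mathbf r,\cdot)$. Proposition 3 gives $\rho\le2H_0H$ everywhere, and on $\mathcal T_{z_0}$ it gives

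$$\rho(\mathbf r)\ge\frac1{2C_{z_0}},\qquad|\rho(\mathbf r)-\rho(\mathbf u)|\le2C_{z_0}H_0Z(\mathbf r).$$

None of these constants depends on $A$. We may therefore fix $A$ first, so large that $|\log(\rho(\mathbf r)/\rho(\mathbf u))|\le AZ(\mathbf r)$ on $\mathcal T_{z_0}$, and then take $\nu$ large.

Outside $\mathcal T_{z_0}$, we have $\rho(\mathbf r)/\rho(\mathbf u)\le C\exp(C_1Z^2+0.9V)$. If $Z>z_0$, the constant is absorbed by $AZ$ for large $A$. Otherwise $V\gtrsim\ell$, and it is absorbed by $0.01V$. This proves (i).

Part (ii) follows from (i) and Proposition 4, since $D_ih$ is bounded on typical vectors and $1.01\cdot0.91<0.95$.

For (iii), the ratio of the values of $\Xi$ with and without the edge is $ER(\mathbf r,\mathbf c)$, where $\mathbf r$ and $\mathbf c$ are independent and both distributions satisfy (A.23). By Proposition 3, this ratio lies between $1/(4C_{z_0})$ and $4H_0^2$.

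Finally, delete the $m'$ inner edges one at a time. Since $\Xi(\varnothing)=1$, Lemma 1 gives Theorem 2, with $K_0$ larger than all the thresholds imposed on $\nu$. □

### A.6. Proof of Theorem 6 (the algorithm)

Take $C_2$ so large that $4\tau^2\ge K_0$. Step 2 takes polynomial time, because $e^{O(\tau)}$ is polynomial in $m/\varepsilon$. After this step, $\nu\ge K_0$.

Call a sample *retained* if $a_i^t=1$. A retained sample has $V\le2\tau<\sqrt n$ and $H\lesssim e^\tau$. Hence Proposition 3(iii) applies, and both $R$ and $E\hat R^2$ are at most $e^{C\tau}$ on retained pairs. These bounds allow an additive error of 1 in the test of Step 3. All other quantities are rational numbers of polynomial length, since the powers of $e$ cancel. The sampling can thus be done in polynomial time with total failure probability below $1/8$.

**The mean.** The estimate $\hat\Xi$ is the average, over all choices of one sample per node, of the product of the corresponding $a_i^t$ and $\hat R_{ij}^{tt'}$. Its mean is therefore the part of $\Xi$ in which all vectors are retained. By Lemma 5(ii) and Markov's inequality, the omitted part is at most $Cme^{-0.01\tau}\,\Xi$. For large $C_2$,

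$$(1-\varepsilon/2)\,\Xi\le E\hat\Xi\le\Xi.$$

**The variance.** Expand $E\hat\Xi^2$ over two choices of samples, and let $S$ be the set of nodes where they agree. The fraction of pairs of choices with a given $S$ is at most $J^{-|S|}$. The set $S=\varnothing$ contributes at most $(E\hat\Xi)^2$.

For $S\ne\varnothing$, condition on retained vectors at the nodes of $S$. The two products then share only the estimates on edges within $S$, and are otherwise independent. Delete $S$ from the forest of inner edges. Call a remaining component a *branch* if exactly one edge joins it to $S$, and a *bridge* if at least two do.

Let $\mathcal K$ consist of the edges within $S$ and the edges between $S$ and the bridges. After the bridges are contracted, these edges form a forest in which every bridge has degree at least two. Thus $|\mathcal K|\le2|S|$.

Each edge of $\mathcal K$ contributes at most $e^{C\tau}$ to the second moment. Having bounded these factors, we drop the remaining indicators $a_i^t$. In either product, a component other than a branch then contributes its own value of $\Xi$. By Lemma 5(i) and (ii), the branches at a node $i\in S$ contribute

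$$\prod_j\rho_{ji}(\mathbf f_i)\le e^{D_ih(\mathbf f_i)}\prod_j\rho_{ji}(\mathbf u)\lesssim e^\tau E_{\pi_i}\prod_j\rho_{ji}.$$

Apart from a factor $e^{C\tau|S|}$, each product therefore contributes at most the value of $\Xi$ with the edges of $\mathcal K$ deleted. By Lemma 5(iii), this value is at most $C^{|S|}\Xi$. With $\Lambda=e^{C\tau}$, we conclude that

$$\operatorname{Var}\hat\Xi\le\Xi^2\sum_{S\ne\varnothing}(\Lambda/J)^{|S|}\le\Xi^2\big((1+\Lambda/J)^m-1\big).$$

Choose $C_3$ so that $J\ge100m\Lambda/\varepsilon^2$. The variance is then at most $\varepsilon^2\Xi^2/50$. By Chebyshev's inequality, $|\hat\Xi-E\hat\Xi|\le\varepsilon\Xi/2$ with probability above $7/8$. The theorem now follows from Lemma 1. □
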